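# Exact and complete control of bi-Lipschitzness with a finite forward pass

Claude

*Autonomous unpublished manuscript*

## Abstract

Kinoshita and Toyoizumi (2024) used the Legendre-Fenchel transformation of a convex network to build an $(\alpha,\alpha+\beta)$-bi-Lipschitz model. Their theorem requires the exact solution of an optimization problem, and it only produces gradients of convex functions. We remove both restrictions without changing either constant. First, we give solvers whose output is $(\alpha,\alpha+\beta)$-bi-Lipschitz after every iteration, and we show that the original solver can lose inverse Lipschitzness entirely. Second, we add a gated branch. The resulting model keeps the guarantee for all weights, and it approximates every $(\alpha,\alpha+\beta)$-bi-Lipschitz map $\mathbb R^d\to\mathbb R^m$ padded with $3d+2$ zeros. The gate has a cost exponential in $d$. We also prove that the usual layer-wise and semidefinite certificates cannot give such a result, at any depth or width.

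## 1 Introduction

### 1.1 Background

A bi-Lipschitz network limits both how far apart and how close together it can send two inputs. This property stabilizes invertible models and prevents distinct inputs from collapsing to one feature. To use it as an inductive bias, one would like to prescribe the two constants and impose nothing else.

Kinoshita and Toyoizumi (2024), hereafter KT, proposed a model with exactly two such parameters. For a closed proper convex function $G$ on $\mathbb R^d$ and $\beta>0$, let
$$y^*(x)=\operatorname*{argmax}_y\Big\{\langle y,x\rangle-G(y)-\frac{\|y\|^2}{2\beta}\Big\}.\tag{1}$$
Their main result (Theorem 3.4) shows that $f^*(x)=\alpha x+y^*(x)$ is $(\alpha,\alpha+\beta)$-bi-Lipschitz. When $G$ is an input convex neural network (ICNN), they call $f^*$ a bi-Lipschitz neural network (BLNN).

KT leave two questions open. The first concerns the map that is actually computed. For finitely many gradient steps on (1), their Theorem 3.5 gives a Lipschitz bound that reaches $\beta$ in the limit, and the corresponding lower bound is left unproved (their Appendix C.2). The second concerns expressive power. A BLNN is always a gradient, and KT ask whether the model can be extended to all bi-Lipschitz maps (their Appendix B.3).

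### 1.2 Contributions

Our main result, Theorem 3.1, answers both questions with one model. It is $(\alpha,\alpha+\beta)$-bi-Lipschitz for all weights and all iteration counts, it has the BLNN as a limiting case, and it approximates every map with these same constants. It rests on two results:

- Suitable averages of solver iterates satisfy both bounds exactly at every step (Theorems 3.2 and 3.3).
- Every bi-Lipschitz map can be smoothed with arbitrarily small loss in its constants, using $d+2$ extra coordinates (Theorem 3.5).

Two negative results explain the design. The gradient iterates of KT admit no positive inverse Lipschitz bound when $0<\alpha<\beta$ (Proposition 3.4). Networks with quadratic certificates, including arbitrary stacks of BLNNs, must lose a factor tending to at least $4/\pi$ on some maps of large distortion (Theorem 3.7).

**Organization.** Section 2 reviews earlier models. Section 3 presents the construction and the statements. Proofs are in the appendices.

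**Notation.** We use Euclidean norms and the induced operator norms. The closed ball of radius $r$ about the origin is $B_r$, and $Df$ is the Jacobian of $f$. Given two inputs $x,x'$, we write $\Delta f=f(x)-f(x')$ and $\Delta x=x-x'$. Throughout, $L=\alpha+\beta$.

## 2 Preliminaries

### 2.1 Definition

**Definition 2.1.** A map $f$ is *$(A,B)$-bi-Lipschitz* on a set if $A\|\Delta x\|\le\|\Delta f\|\le B\|\Delta x\|$ for all pairs in that set. A map $f:\mathbb R^d\to\mathbb R^d$ is *$A$-strongly monotone* if $\langle\Delta f,\Delta x\rangle\ge A\|\Delta x\|^2$.

Strong monotonicity implies the lower bound by the Cauchy-Schwarz inequality. A continuous map that is $A$-strongly monotone with $A>0$ is a homeomorphism of $\mathbb R^d$.

### 2.2 Related Works and Bi-Lipschitz Models

**Residual models.** The layers of i-ResNet (Behrmann et al., 2019), the monotone layers of BiLipNet (Wang et al., 2024) and the BLNN all have the form $cx+c'H(x)$, with $H$ 1-Lipschitz and $0\le c'\le c$. The first two have explicit forward passes. Stacks of such layers are certified by multiplying their constants.

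**Universal Lipschitz models.** For the upper bound alone, nothing is lost by certification. Goujon (2026) and Murari et al. (2026) proved that certified 1-Lipschitz networks are dense in the vector-valued 1-Lipschitz maps. Goujon's proof approximates proximal maps by finite iterations that are exactly 1-Lipschitz, a one-sided precedent for Section 3.3.

**Extra coordinates.** The proof of Theorem 1.2 of Mahabadi et al. (2018) shows that
$$x\mapsto\big(u(x),\ \alpha(v(u(x))-x)/\sqrt2\big)$$
is $(\alpha/\sqrt3,\sqrt3L)$-bi-Lipschitz whenever $u$ is $L$-Lipschitz and $v$ is $1/\alpha$-Lipschitz. With universal Lipschitz networks for $u$ and $v$, this approximates every zero-padded $(\alpha,L)$-bi-Lipschitz map, at the price of a factor 3 in the certified distortion. Theorem 3.1 reduces that factor to 1.

**Smoothing.** Mollification preserves a Lipschitz bound but can destroy injectivity. Daneri and Pratelli (2014) smooth planar bi-Lipschitz homeomorphisms without extra coordinates, with a polynomial loss in the constant.

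## 3 Gated Bi-Lipschitz Neural Network

### 3.1 Additional Definitions

The model has two trainable networks. The first is an ICNN (Amos et al., 2017), defined by $G(y)=z_k\in\mathbb R$ and
$$z_{i+1}=g_i\big(W_i^{(z)}z_i+W_i^{(y)}y+b_i\big),\qquad 0\le i<k.$$
Here $W_0^{(z)}=0$, the entries of $W_i^{(z)}$ are non-negative, and the activations $g_i:\mathbb R\to\mathbb R$ are convex and non-decreasing.

The second is an unconstrained softplus network $h:\mathbb R^d\to\mathbb R^{m+d+2}$ of any width,
$$h(x)=c_0+\sum_i c_i\log\big(1+e^{\langle\xi_i,x\rangle+\zeta_i}\big).$$
It satisfies $\|Dh\|\le M_1$ and $Dh$ is $M_2$-Lipschitz, where $M_1=\sum_i\|c_i\|\|\xi_i\|$ and $M_2=\frac14\sum_i\|c_i\|\|\xi_i\|^2$.

The hyper-parameters are $r>0$, $\omega\in(0,1)$, $\delta\in(0,\frac14]$, a gate limit $p_0\in[0,1)$ and an iteration count $T\ge1$. Put $R=re^{\pi/(2\omega)}$. Fix a finite set $\Lambda\subset B_{R+1}$ that comes within $\delta^2$ of every point of $B_{R+1}$. Finally, let
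$$\varphi(x)=\min\Big\{\frac\pi2,\ \omega\log\max\Big(1,\frac{\|x\|}r\Big)\Big\},\qquad Q(x)=x\cos\varphi(x),\qquad S(x)=x\sin\varphi(x).$$
The pair $(Q,S)$ is a slow logarithmic spiral, a device also used by Mahabadi et al. (2018). It equals $(x,0)$ on $B_r$, and $Q$ takes values in $B_R$.

### 3.2 Construction of Bi-Lipschitz Functions

The model computes rigorous bounds for $h$, and lets a BLNN branch supply whatever part of the lower bound is missing. We write $s_T(x;\beta)$ for the $T$-step approximation of (1) defined in (2) below.

**Algorithm 1: forward pass of the gated BLNN.**

*Step 0 (once per value of the weights).* Let $q_-$ and $q_+$ be the smallest and largest values of $\|\Delta h\|/\|\Delta x\|$ over distinct points of $\Lambda$. Set
$$\ell_\pm=q_\pm\pm\delta(4M_1+2M_2),\qquad \nu=\frac L{\max(L,\ell_+)},\qquad a=\nu\max(\ell_-,0)\sqrt{\frac{1-\omega^2}{1+\omega^2}},$$
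$$p=\min\Big\{p_0,\frac{L^2-\alpha^2}{L^2-a^2}\Big\},\qquad \alpha'=\sqrt{\frac{\max(\alpha^2-pa^2,0)}{1-p}},\qquad \beta'=L-\alpha'.$$

*Step 1.* Compute $E(x)=\big(\nu h(Q(x)),\,LS(x)\big)/\sqrt{1+\omega^2}$.

*Step 2.* Return
$$f_\theta(x)=\Big(\sqrt p\,E(x),\ \sqrt{1-p}\,\big(\alpha'x+s_T(x;\beta')\big)\Big)\in\mathbb R^{m+3d+2}.$$

**Theorem 3.1 (main theorem).** *Let $\alpha,\beta>0$ and $d,m\ge1$.*

1. *For all weights and hyper-parameters, including every $T\ge1$, the map $f_\theta$ is $(\alpha,\alpha+\beta)$-bi-Lipschitz on $\mathbb R^d$.*
2. *If $p_0=0$, then $f_\theta(x)=(0,\alpha x+s_T(x;\beta))$. The last component is a homeomorphism of $\mathbb R^d$, and it converges locally uniformly to the BLNN $f^*$ as $T\to\infty$.*
3. *A map $f:\mathbb R^d\to\mathbb R^m$ is $(\alpha,\alpha+\beta)$-bi-Lipschitz if and only if $(f,0)$ is a locally uniform limit of maps $f_\theta$.*

The proof is in Appendix B.2. The guarantee depends only on $\alpha$ and $\beta$. The other hyper-parameters affect expressive power and cost.

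### 3.3 Implementation of the Legendre-Fenchel Step

**General activations.** We treat the hidden units as variables, as in the epigraph reformulation of Ehrhardt et al. (2024). Write $w=(u_i,z_i)_{i=1}^k$, and let $V$ be the affine space of pairs $(y,w)$ with
$$u_{i+1}=W_i^{(z)}z_i+W_i^{(y)}y+b_i\quad\text{for all }i.$$
Let $\Phi(w)=\beta z_k$ if $z_{i+1}\ge g_i(u_{i+1})$ coordinatewise for all $i$, and $\Phi(w)=+\infty$ otherwise. Starting from $v_0=0$, set
$$(y_t,w_t)=\operatorname{Proj}_V(\beta x,v_{t-1}),\qquad v_t=(2\operatorname{prox}_\Phi-I)(2w_t-v_{t-1}),\qquad s_T=\frac1T\sum_{t=1}^Ty_t.\tag2$$
This is Peaceman-Rachford splitting (Lions and Mercier, 1979) with an averaged output. The projection is a fixed affine map. The map $\operatorname{prox}_\Phi$ subtracts $\beta$ from $z_k$ and then projects each scalar pair $(u,z)$ onto the epigraph of its activation. For ReLU it has a closed form.

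**Theorem 3.2.** *For every ICNN, all $\alpha,\beta\ge0$ and every $T\ge1$,*
$$\|2\Delta s_T-\beta\Delta x\|\le\beta\|\Delta x\|.$$
*Hence $\alpha x+s_T(x)$ is $\alpha$-strongly monotone and $(\alpha+\beta)$-Lipschitz. If $\beta>0$, then $\|s_T(x)-y^*(x)\|=O(T^{-1/2})$ for each $x$, and $s_T\to y^*$ locally uniformly.*

See Appendix A.1. No smoothness, step size or bound on the weights is needed.

**Smooth activations.** Suppose that $\nabla G$ is $\gamma$-Lipschitz for a known $\gamma>0$, and put $\rho=\beta\gamma/(\beta\gamma+2)$. Starting from $y_0=\tilde s_0=\beta x$, set
$$y_{t+1}=\rho\Big(y_t-\frac2\gamma\nabla G(y_t)\Big)+(1-\rho)\beta x,\qquad \tilde s_{t+1}=\rho^2\tilde s_t+\rho(1-\rho)y_t+(1-\rho)y_{t+1}.\tag3$$
The first recursion is the gradient method for (1) with its optimal constant step. The second uses no further gradients.

**Theorem 3.3.** *For every $T\ge0$, the map $\tilde s_T$ is $\frac\beta{1+\beta\gamma}$-strongly monotone and $\beta$-Lipschitz, and*
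$$\|\tilde s_T(x)-y^*(x)\|\le2\rho^T\|\beta x-y^*(x)\|.$$

See Appendix A.2. Both constants are the sharp ones for $y^*$ itself, as $G=\gamma\|y\|^2/2$ and $G=0$ show. Theorem 3.5 of KT obtains them only in the limit.

**The original solver.** The analogous statement for the iterates of KT is false.

**Proposition 3.4.** *Let $0<\alpha<\beta$, and consider*
$$y_0=0,\qquad y_{t+1}=y_t+\frac\beta{t+1}\Big(x-\frac{y_t}\beta-\nabla G(y_t)\Big).$$
*There are $\gamma$ and $T_0$ with the following property. For each $T\ge T_0$, there is a $C^\infty$ convex function $G$ on $\mathbb R^2$, with $\gamma$-Lipschitz gradient, for which $\alpha x+y_T(x)$ has a singular Jacobian at some point.*

See Appendix A.3. For these $T$, no positive inverse Lipschitz bound can depend only on $\alpha,\beta,\gamma$ and $T$.

### 3.4 Expressive Power

Step 0 is an elementary grid estimate, and it becomes exact for a fixed smooth $h$ as $\delta\to0$. The difficulty in part 3 of Theorem 3.1 is that the target may be nonsmooth, and uniform approximation does not preserve lower bounds at small distances. The next theorem resolves this with a number of extra coordinates that is independent of the accuracy.

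**Theorem 3.5.** *Let $f:\mathbb R^d\to\mathbb R^m$ be $(\alpha,L)$-bi-Lipschitz, let $K$ be a closed ball about the origin, and let $0<\varepsilon<\alpha$. There is a smooth map $g:K\to\mathbb R^{m+d+2}$ that is $(\alpha-\varepsilon,L)$-bi-Lipschitz and satisfies $\sup_K\|g-(f,0)\|<\varepsilon$.*

The proof, in Appendix B.1, mollifies a small fraction of $f$ at a time. After each step, a lemma of Nash restores the lost length at a much smaller scale, so the losses do not accumulate.

### 3.5 Comparison with Quadratically Certified Models

One might hope to avoid Step 0 by making existing models deeper or wider. The following definition captures their certificates, which come from incremental quadratic constraints (Megretski and Rantzer, 1997; Fazlyab et al., 2019).

**Definition 3.6.** Consider a map $F$ with state $w(x)=(x,w_1(x),\dots,w_J(x))$ in a product $\mathcal W$ of Euclidean spaces, whose first component we denote by $w_0$. Suppose that $\Delta F=O\Delta w$ for a linear map $O$. Suppose also that there are linear maps $P_j$ such that the quadratic forms
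$$\mathcal Q_j(w)=\|P_jw\|^2-\|w_j\|^2$$
are non-negative on all differences $\Delta w$. A *quadratic $(A,B)$-certificate* for $F$ is a choice of $\lambda_j,\mu_j\ge0$ such that, for all $w\in\mathcal W$,
$$A^2\|w_0\|^2+\sum_j\lambda_j\mathcal Q_j(w)\ \le\ \|Ow\|^2\ \le\ B^2\|w_0\|^2-\sum_j\mu_j\mathcal Q_j(w).\tag4$$

Here $w_j$ is the output of a 1-Lipschitz block with input $P_jw$. Skip connections and implicit layers are allowed. Appendix C.1 checks that product certificates for stacks of residual layers and injective affine layers are of this type.

**Theorem 3.7.** *Let $\kappa=(\alpha+\beta)/\alpha\ge11$. There is an $(\alpha,\alpha+\beta)$-bi-Lipschitz map $f:\mathbb R\to\mathbb R^4$ with the following property. Suppose that maps $F_k$, of any output dimensions, have quadratic $(A,B)$-certificates with $A>0$, and that $\|F_k(x)-(f(x),0)\|\to0$ for every $x$. Then*
$$\frac BA\ \ge\ \frac4\pi\kappa-2\sqrt2\ >\ \kappa.$$

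See Appendix C.2. Thus the lossless universality of certified Lipschitz networks has no two-sided analogue in this class.

### 3.6 Computational Complexity and Discussion

The two improvements have very different costs. With $p_0=0$, Step 0 and the extra coordinates can be omitted. An iteration of (2) then consists of one affine map and one planar projection per neuron. An iteration of (3) costs one gradient.

With $p_0>0$, Step 0 examines $O(|\Lambda|^2)$ pairs, and $|\Lambda|$ is exponential in $d$. The output also has more coordinates than the input, so the model is an embedding and is not onto. Part 3 of Theorem 3.1 therefore settles what can be represented under an exact guarantee, but it does not give a scalable method or an approximation rate. All statements assume exact arithmetic, and we report no experiments.

## 4 Conclusion

The constants in the theorem of KT can be guaranteed after any number of solver steps. With a gated branch and $3d+2$ extra coordinates, the same guarantee is compatible with approximating every map that satisfies it. Quadratic certificates cannot achieve this, and finding a cheaper certificate that does remains open.

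## A Algorithms for the Legendre-Fenchel Transformation

The first two proofs are dissipation arguments in the sense of Willems (1972). The telescoping in A.1 also resembles the implementation of transducers by Belovs et al. (2024).

### A.1 Proof of Theorem 3.2

Compare two runs of (2), with arbitrary initial states, and put $e=\beta\Delta x$. Reflection in $V$ is an isometry, so
$$\|2\Delta y_t-e\|^2+\|2\Delta w_t-\Delta v_{t-1}\|^2=\|e\|^2+\|\Delta v_{t-1}\|^2.$$
Since $\Phi$ is closed, proper and convex, $2\operatorname{prox}_\Phi-I$ is 1-Lipschitz. Therefore
$$\|2\Delta y_t-e\|^2+\|\Delta v_t\|^2\le\|e\|^2+\|\Delta v_{t-1}\|^2.$$
Summing over $t$ and applying Jensen's inequality gives
$$\|2\Delta s_T-e\|^2\le\|e\|^2+\|\Delta v_0\|^2/T.\tag5$$
With $\Delta v_0=0$ this is the stated inequality. It implies $\langle\Delta s_T,\Delta x\rangle\ge0$ and $\|\Delta s_T\|\le\beta\|\Delta x\|$.

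Now let $\beta>0$. By monotonicity of the activations and non-negativity of $W_i^{(z)}$, any feasible $z_i$ dominates its value in the forward pass. Thus
$$\min\{\Phi(w):(y,w)\in V\}=\beta G(y).$$
It follows that $\frac12\|y-\beta x\|^2+\Phi(w)$ has a minimizer $(y^*,w^*)$ on $V$, with $y^*=y^*(x)$.

Running the forward pass with each $g_i$ replaced by $g_i+1$ gives a point of $V$ whose $w$-component is interior to the domain of $\Phi$. The subdifferential sum rule therefore yields $\xi\in\partial\Phi(w^*)$ such that $(y^*-\beta x,\xi)$ is normal to $V$. For $v^*=w^*-\xi$ we obtain
$$\operatorname{Proj}_V(\beta x,v^*)=(y^*,w^*),\qquad (2\operatorname{prox}_\Phi-I)(w^*+\xi)=v^*.$$
So the run started at $v^*$ is stationary. Comparing it with the run started at $0$, inequality (5) with $e=0$ gives $\|s_T-y^*\|\le\|v^*\|/(2\sqrt T)$. The convergence is locally uniform because all $s_T$ are $\beta$-Lipschitz. ∎

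The same proof applies to any closed proper convex $G$, with $V=\{y=w\}$, $\Phi=\beta G$ and $\xi=\beta x-y^*$. Letting $T\to\infty$ then recovers the bi-Lipschitz bound of KT in its full generality.

### A.2 Proof of Theorem 3.3

By co-coercivity of $\nabla G$, the map $I-\frac2\gamma\nabla G$ is 1-Lipschitz. With $e=\beta\Delta x$, this gives
$$\|\Delta y_{t+1}-(1-\rho)e\|\le\rho\|\Delta y_t\|.\tag6$$
By induction, $\|\Delta y_t\|\le\|e\|$. Since $\tilde s_T$ is a fixed convex combination of the $y_t$, it is $\beta$-Lipschitz.

For the lower bound, put
$$c=\frac1{1+\beta\gamma}=\frac{1-\rho}{1+\rho},\qquad u_t=\Delta y_t-ce,\qquad v_t=\Delta\tilde s_t-ce.$$
Then (6) reads $\|u_{t+1}-\rho ce\|\le\rho\|u_t+ce\|$. Squaring, and using (3) and $2\rho c=(1-c)(1-\rho)$, we obtain
$$\|u_{t+1}\|^2-\rho^2\|u_t\|^2\le2\rho c\langle u_{t+1}+\rho u_t,e\rangle=(1-c)\langle v_{t+1}-\rho^2v_t,e\rangle.$$
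Hence $I_t=(1-c)\langle v_t,e\rangle-\|u_t\|^2$ satisfies $I_{t+1}\ge\rho^2I_t$. Since $u_0=v_0=(1-c)e$, we have $I_0=0$. Thus $\langle v_T,e\rangle\ge0$, which is the claimed strong monotonicity.

Finally, $y^*$ is the fixed point of the $\rho$-contraction in (3), so $\|y_t-y^*\|\le\rho^t\|y_0-y^*\|$. Induction in the second recursion gives $\|\tilde s_t-y^*\|\le(2\rho^t-\rho^{2t})\|y_0-y^*\|$. ∎

### A.3 Proof of Proposition 3.4

We prescribe Hessians along a trajectory, as Attia and Koren (2021) did to show that accelerated methods are unstable. Here the Hessians rotate a tangent vector through half a turn.

Replacing $(x,G)$ by $(\beta x,\beta G)$, we may assume $\beta=1$ and $0<\alpha<1$. Write $\eta_t=1/(t+1)$ and identify $\mathbb R^2$ with $\mathbb C$. The derivative $j_t$ of $y_t$ in the direction $1$ satisfies
$$j_{t+1}=j_t+\eta_t\big(1-j_t-\nabla^2G(y_t)j_t\big).\tag7$$

Choose $\lambda\in(0,1)$ with $(1+\lambda)\alpha<1$, and fix $x\ne0$. For $G_0=\lambda\|y\|^2/2$ the iterates are $y_t=k_tx$, where
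$$k_t=\frac{1-\prod_{i<t}(1-(1+\lambda)\eta_i)}{1+\lambda}.$$
For $t\ge1$ these numbers decrease strictly from $1$ and exceed $1/(1+\lambda)$. In particular, the points $y_t$ are distinct.

Let $\tau_0=\log\big(1/((1+\lambda)\alpha)\big)/(3+1/\alpha)$. For large $T$, choose $s$ such that $\tau=\sum_{t=s}^{T-1}\eta_t$ lies in $[\tau_0/2,\tau_0]$. Then $s\to\infty$ as $T\to\infty$. Define
$$\zeta=\frac{\log(k_s/\alpha)+\mathrm i\pi}\tau,\qquad j_t=k_s\exp\Big(-\zeta\sum_{i=s}^{t-1}\eta_i\Big)\quad(s\le t\le T).$$
Then $j_s=k_s$, $j_T=-\alpha$ and $|j_t|\ge\alpha$. Also $\operatorname{Re}\zeta\ge3+1/\alpha$, and $|\zeta|$ is bounded independently of $T$. This sequence solves (7) provided that $\nabla^2G(y_t)j_t=h_tj_t$, where
$$h_t=\frac{1-e^{-\zeta\eta_t}}{\eta_t}-1+\frac1{j_t}.$$
For large $T$ the first term is within $1$ of $\zeta$. Hence $\operatorname{Re}h_t\ge1$ and $|h_t|\le C$, with $C$ independent of $T$. In the orthonormal basis $(j_t,\mathrm ij_t)/|j_t|$, let
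$$H_t=\begin{pmatrix}\operatorname{Re}h_t&\operatorname{Im}h_t\\ \operatorname{Im}h_t&1+(\operatorname{Im}h_t)^2\end{pmatrix}.$$
This matrix is positive definite, has norm at most $C^2+C+1$, and sends $j_t$ to $h_tj_t$.

It remains to realize these Hessians. Set
$$G(y)=G_0(y)+\frac12\sum_{t=s}^{T-1}\chi(\log\|y-y_t\|)\,\big\langle y-y_t,(H_t-\lambda I)(y-y_t)\big\rangle.$$
Here $\chi:\mathbb R\to[0,1]$ is smooth and equals $1$ near $-\infty$. It vanishes early enough that the summands have disjoint supports, each containing only one of $y_0,\dots,y_T$. By lengthening its transition to the left, we make $\chi'$ and $\chi''$ as small as we like.

On the $t$-th support, $\nabla^2G=(1-\chi)\lambda I+\chi H_t+O(|\chi'|+|\chi''|)$. So $G$ is convex, with $\gamma=C^2+C+2$. The gradients at the points $y_t$ are unchanged, so the trajectory is unchanged. The Hessians there are $\lambda I$ for $t<s$ and $H_t$ for $s\le t<T$. The derivative of $\alpha x+y_T(x)$ in the direction $1$ is therefore $\alpha+j_T=0$. ∎

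## B Expressive Power of the Gated BLNN

### B.1 Proof of Theorem 3.5

Let $\Omega\subset\mathbb R^n$ be a closed ball. Call a smooth immersion $\Psi:\Omega\to\mathbb R^{n+2}$ *short* if $I-D\Psi^\top D\Psi$ is positive definite everywhere. Its *defect* is $\operatorname{def}\Psi=\sup\|I-D\Psi^\top D\Psi\|$. We use one stage of the construction of Nash (1954); see De Lellis (2019) for an exposition.

**Lemma B.1 (Nash).** *There is a constant $C_n$ such that, for every short $\Psi$ and every $\sigma>0$, there is a short $\Psi'$ with*
$$\sup\|\Psi'-\Psi\|\le\sigma,\qquad\operatorname{def}\Psi'\le\sigma,\qquad\sup\|D\Psi'-D\Psi\|\le C_n\sqrt{\operatorname{def}\Psi}.$$

**Setup.** By scaling and translating the output, assume $L=1$ and $f(0)=0$. Let $n=m+d$, and let $\Omega\subset\mathbb R^n$ be the ball about the origin with the same radius as $K$. For $0<t<1$, the map
$$\Gamma_t(x)=\big(\sqrt t\,f(x),\sqrt{1-t}\,x\big)$$
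is $(\alpha,1)$-bi-Lipschitz and sends $K$ into $\Omega$. For every $\sigma>0$, mollification gives a smooth 1-Lipschitz map $f_\sigma$ on $\mathbb R^d$ with $f_\sigma(0)=0$ and $\sup\|f_\sigma-f\|\le\sigma$.

Choose $t_0\in(0,1)$ such that $\sup_K\|\Gamma_{1-t_0}-(f,0)\|<\varepsilon$. Then fix $\eta\in(0,\frac13)$ so small that
$$\varepsilon_0:=C_n\sqrt{7\eta/t_0}+3\eta/t_0+2\eta<\varepsilon.$$
Say that $\Psi$ is *good at level $t$* if it is short, $\operatorname{def}\Psi\le\eta$, and $F=\Psi\circ\Gamma_t$ satisfies
$$\sup_K\|F-(f,0)\|<\varepsilon,\qquad\inf_{x\ne x'\in K}\frac{\|\Delta F\|}{\|\Delta x\|}>\alpha-\varepsilon.\tag8$$
The inclusion $\mathbb R^n\to\mathbb R^{n+2}$, multiplied by a number slightly below $1$, is good at level $1-t_0$.

**Induction step.** Suppose that $\Psi$ is good at a level $t\le1-t_0$. We construct a map that is good at level $t'=(1-\eta)t$.

First choose $\varrho>0$ such that $\|D\Psi(z)-D\Psi(z')\|\le\eta$ whenever $\|z-z'\|\le2\varrho$. Let $0<\sigma\le\min(\varrho,\eta)$, and define $\Theta:\mathbb R^n\to\mathbb R^n$ by
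$$\Theta\big(\sqrt{t'}\,y,\sqrt{1-t'}\,x\big)=\Big(\sqrt t\,\big((1-\eta)y+\eta f_\sigma(x)\big),\ \sqrt{1-t}\,x\Big).$$
By convexity of the squared norm,
$$\|\Delta\Theta\|^2\le t(1-\eta)\|\Delta y\|^2+(t\eta+1-t)\|\Delta x\|^2=t'\|\Delta y\|^2+(1-t')\|\Delta x\|^2.$$
So $\Theta$ is 1-Lipschitz. It fixes the origin, hence maps $\Omega$ into itself.

The matrix $D\Theta$ is block triangular. Its diagonal blocks are $\sqrt{1-\eta}\,I$ and $\sqrt{(1-t)/(1-t')}\,I$, and its off-diagonal block has norm at most $\eta/\sqrt{t_0}$. Thus $D\Theta$ is invertible and $\|D\Theta-I\|\le3\eta/t_0$. From
$$I-D(\Psi\circ\Theta)^\top D(\Psi\circ\Theta)=(I-D\Theta^\top D\Theta)+D\Theta^\top(I-D\Psi^\top D\Psi)D\Theta,$$
we see that $\Psi\circ\Theta$ is short, with defect at most $7\eta/t_0$.

Apply Lemma B.1 to $\Psi\circ\Theta$ to get $\Psi'$, and put $F'=\Psi'\circ\Gamma_{t'}$. Since $\|\Theta\circ\Gamma_{t'}-\Gamma_t\|\le\sigma$, we have $\|F'-F\|\le2\sigma$ on $K$. The number $\varrho$ does not depend on $\sigma$. So, for small $\sigma$, the map $F'$ satisfies the first inequality of (8), and it satisfies the second over pairs with $\|\Delta x\|\ge\varrho$.

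Now let $\|\Delta x\|<\varrho$ and $z_0=\Gamma_t(x)$. The map $\Theta$ sends the segment from $\Gamma_{t'}(x)$ to $\Gamma_{t'}(x')$ into the $2\varrho$-neighborhood of $z_0$. Along that segment, therefore,
$$\|D\Psi'-D\Psi(z_0)\|\le C_n\sqrt{7\eta/t_0}+3\eta/t_0+\eta.$$
The least singular value of $D\Psi(z_0)$ is at least $1-\eta$. Integrating along the segment gives
$$\|\Delta F'\|\ge(1-\varepsilon_0)\|\Delta\Gamma_{t'}\|\ge(\alpha-\varepsilon_0)\|\Delta x\|.$$
Hence $\Psi'$ is good at level $t'$.

**Last step.** Since $\eta$ is fixed, finitely many steps give a map $\Psi$ that is good at a level $t\le\eta$. Choose $\varrho$ for this $\Psi$ as above, and set
$$g(x)=\Psi\big(\sqrt t\,f_\sigma(x),\sqrt{1-t}\,x\big).$$
This map is smooth and 1-Lipschitz on $K$, and it lies within $\sigma$ of $\Psi\circ\Gamma_t$. For small $\sigma$, it inherits the first inequality of (8), and the second over pairs with $\|\Delta x\|\ge\varrho$. For closer pairs, integration along a segment gives
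$$\|\Delta g\|\ge(1-2\eta)\sqrt{1-t}\,\|\Delta x\|\ge(1-3\eta)\|\Delta x\|\ge(\alpha-\varepsilon)\|\Delta x\|.\qquad∎$$

### B.2 Proof of Theorem 3.1

**Lemma B.2.** *On $B_R$ we have $\ell_-\|\Delta x\|\le\|\Delta h\|\le\ell_+\|\Delta x\|$.*

*Proof.* Let $x\ne x'$ lie in $B_R$, and put $e=(x'-x)/\|x'-x\|$. Choose $k,k'\in\Lambda$ within $\delta^2$ of $x$ and $x'+\delta e$, respectively. The vector $x'+\delta e-x$ has direction $e$ and length at least $\delta$, and it differs from $k'-k$ by at most $2\delta^2$. So $k\ne k'$, and the direction $e'$ of $k'-k$ satisfies $\|e'-e\|\le4\delta$. Corresponding points of the segments $[x,x']$ and $[k,k']$ are at most $2\delta$ apart. Hence the difference quotients
$$\int_0^1Dh\big(x+\tau(x'-x)\big)e\,d\tau\qquad\text{and}\qquad\int_0^1Dh\big(k+\tau(k'-k)\big)e'\,d\tau$$
differ by at most $2\delta M_2+4\delta M_1$. ∎

**Lemma B.3.** *On $\mathbb R^d$ we have $\big|\|\Delta Q\|^2+\|\Delta S\|^2-\|\Delta x\|^2\big|\le\omega^2\|\Delta x\|^2$.*

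*Proof.* The expression inside the absolute value equals $2\langle x,x'\rangle(1-\cos\Delta\varphi)$. It vanishes if $x$ or $x'$ is zero. Otherwise its absolute value is at most
$$\omega^2\|x\|\|x'\|\log^2\frac{\|x\|}{\|x'\|}\le\omega^2(\|x\|-\|x'\|)^2,$$
because the geometric mean is at most the logarithmic mean. ∎

**Part 1.** By Lemma B.2, the map $\nu h$ is $(\nu\max(\ell_-,0),L)$-bi-Lipschitz on $B_R$, which contains the range of $Q$. Lemma B.3 then shows that $E$ is $(a,L)$-bi-Lipschitz on $\mathbb R^d$. Moreover $a<L$, since $\omega>0$.

The definition of $p$ gives $\alpha^2-pa^2\le(1-p)L^2$. Hence $\alpha'\le L$ and $\beta'\ge0$. By Theorem 3.2, the map $\alpha'x+s_T(x;\beta')$ is $(\alpha',L)$-bi-Lipschitz. Therefore
$$\alpha^2\le pa^2+(1-p)\alpha'^2\le\frac{\|\Delta f_\theta\|^2}{\|\Delta x\|^2}\le pL^2+(1-p)L^2=L^2.$$

**Part 2.** If $p_0=0$, then $p=0$, $\alpha'=\alpha$ and $\beta'=\beta$. The claim follows from Theorem 3.2.

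**Part 3.** Both bounds pass to limits, which proves the "if" direction. Conversely, let $f$ be $(\alpha,L)$-bi-Lipschitz. For a large integer $k$, take $r=k$, $\omega=1/k$ and $p_0=1-1/k$. Set all weights and biases of the ICNN to zero. Then $s_T(x;\beta')=\beta'x$, so the BLNN branch equals $Lx$.

Apply Theorem 3.5 on $B_{R+1}$ with $\varepsilon=1/k$ to obtain $g$. One-hidden-layer networks with a smooth non-polynomial activation approximate any $C^1$ function, together with its first derivatives, uniformly on compact sets (Pinkus, 1999, Theorem 4.1). So we can choose $h$ with $\|h-g\|\le1/k$ and $\|Dh-Dg\|\le1/k$ on $B_{R+1}$. Then choose $\delta$ with $\delta(4M_1+2M_2)\le1/k$.

These choices give $\ell_-\ge\alpha-3/k$ and $\ell_+\le L+2/k$. As $k\to\infty$, we get $\nu\to1$ and $\liminf a\ge\alpha$, and hence $p\to1$. On $B_k$,
$$f_\theta(x)=\Big(\frac{\nu\sqrt p}{\sqrt{1+\omega^2}}\,h(x),\ 0,\ \sqrt{1-p}\,Lx\Big),\qquad\|h(x)-(f(x),0)\|\le\frac2k.$$
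Thus $f_\theta\to(f,0)$ uniformly on every compact set. ∎

## C Quadratic Certificates

### C.1 Layer-wise Models

For a layer $cx+c'H(x)$ with $0\le c'\le c$, take the state $(u,v)=(x,H(x))$ and the form $\mathcal Q=\|u\|^2-\|v\|^2$. The identities
$$\|cu+c'v\|^2=(c+c')^2\|u\|^2-c'(c+c')\mathcal Q-cc'\|u-v\|^2,$$
$$\|cu+c'v\|^2=(c-c')^2\|u\|^2+c'(c-c')\mathcal Q+cc'\|u+v\|^2$$
give a quadratic $(c-c',c+c')$-certificate. An injective affine layer has a certificate with no blocks, given by its extreme singular values. For a composition, substitute $Ow$ from the first map for $w_0$ in the certificate of the second, and apply (4) for the first map. This gives a certificate whose constants are the products.

### C.2 Proof of Theorem 3.7

A quadratic certificate forces an inequality on four points, which bi-Lipschitzness alone does not imply.

**Lemma C.1.** *Suppose that $F$ has a quadratic $(A,B)$-certificate. For any $x_1,\dots,x_4$, put $\Sigma^2=\|x_1-x_2\|^2+\|x_3-x_4\|^2$. Then*
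$$A\|x_1+x_2-x_3-x_4\|\le\|F(x_1)+F(x_2)-F(x_3)-F(x_4)\|+\frac B2\Sigma.$$

*Proof.* Write $w^i=w(x_i)$, and put
$$c=w^1+w^2-w^3-w^4,\qquad k_j=\mathcal Q_j(w^1-w^2)+\mathcal Q_j(w^3-w^4)\ge0.$$
Euler's quadrilateral identity holds for every quadratic form, and gives
$$\mathcal Q_j(c)+k_j=\sum_{i\in\{1,2\}}\sum_{l\in\{3,4\}}\mathcal Q_j(w^i-w^l)\ge0.$$
Comparing the two ends of (4) at $w^1-w^2$ and at $w^3-w^4$ gives $\sum_j(\lambda_j+\mu_j)k_j\le B^2\Sigma^2$.

Fix $\tau>0$. Put $\mu_j'=(1+\tau)\mu_j$ and $\vartheta_j=\lambda_j/(\lambda_j+\mu_j')$, with $\vartheta_j=0$ if both multipliers vanish. Define $v\in\mathcal W$ by $v_0=0$ and $v_j=\vartheta_jc_j$. Completing the square,
$$\mu_j'\mathcal Q_j(v)+\lambda_j\mathcal Q_j(c-v)=(\lambda_j+\mu_j')\mathcal Q_j(v-\vartheta_jc)+\vartheta_j\mu_j'\mathcal Q_j(c).\tag9$$
The $j$-th component of $v-\vartheta_jc$ is zero, so the first term on the right is non-negative. Also $\mathcal Q_j(c)\ge-k_j$ and $\vartheta_j\mu_j'\le(1+\tau)(\lambda_j+\mu_j)/4$. The sum of (9) over $j$ is therefore at least $-(1+\tau)B^2\Sigma^2/4$.

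Add the left inequality of (4) at $c-v$ to $1+\tau$ times the right inequality at $v$. This gives
$$A^2\|c_0\|^2\le\|Oc-Ov\|^2-(1+\tau)\|Ov\|^2+(1+\tau)\frac{B^2\Sigma^2}4\le\Big(1+\frac1\tau\Big)\|Oc\|^2+(1+\tau)\frac{B^2\Sigma^2}4.$$
The infimum of the right side over $\tau>0$ is $(\|Oc\|+B\Sigma/2)^2$. ∎

**The example.** By scaling, assume $L=1$ and $\alpha=1/\kappa$. Put $\ell=\sqrt2\kappa-2\pi$, which exceeds $\sqrt2$. Define $f=(f_1,f_2):\mathbb R\to\mathbb C^2$ by
$$f(x)=\begin{cases}(1-x,\ 0),&x\le0,\\ (e^{\mathrm ix},\ 0),&0\le x\le\pi,\\ (\tau-1,\ \tau),&x=\pi+\ell\tau,\ 0\le\tau\le1,\\ (0,\ e^{\mathrm is}),&x=\pi+\ell+s,\ 0\le s\le\pi,\\ (0,\ -1-s),&x=2\pi+\ell+s,\ s\ge0.\end{cases}$$
This curve is continuous and has speed at most $1$, so it is 1-Lipschitz.

For the lower bound, write $x=\psi_1+\ell\tau+\psi_2$, where $\psi_1=\min(x,\pi)$, $\psi_2=\max(x-\pi-\ell,0)$ and $\tau\in[0,1]$. Since
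$$\big(\min(|f_1|,1),\min(|f_2|,1)\big)=(1-\tau,\tau),$$
we have $\sqrt2|\Delta\tau|\le\|\Delta f\|$.

Next we claim $|\Delta\psi_1|\le\pi|\Delta f_1|$. The range of $f_1$ consists of a ray, a half-circle and the segment $[-1,0]$, on which $\psi_1=\pi$. The claim is clear within each piece. Between pieces, it follows from these bounds, valid for $s\ge0$, $\psi\in[0,\pi]$ and $u\in[-1,0]$:
$$|1+s-e^{\mathrm i\psi}|^2\ge s^2+(2\psi/\pi)^2,\qquad|1+s-u|\ge1+s,\qquad|e^{\mathrm i\psi}-u|\ge(\pi-\psi)/\pi.$$
For the last bound, the distance is at least $1$ when $\psi\le\pi/2$, and at least $\sin\psi$ otherwise. Reflection in the imaginary axis gives $|\Delta\psi_2|\le\pi|\Delta f_2|$ in the same way. Hence
$$|\Delta x|\le\big(\sqrt2\pi+\ell/\sqrt2\big)\|\Delta f\|=\kappa\|\Delta f\|,$$
and $f$ is $(1/\kappa,1)$-bi-Lipschitz.

Finally, take $(x_1,x_2,x_3,x_4)=(0,\pi,\pi+\ell,2\pi+\ell)$. Then $f(x_1)+f(x_2)=f(x_3)+f(x_4)=0$ and $\Sigma=\sqrt2\pi$. Applying Lemma C.1 to $F_k$ and letting $k\to\infty$ gives $2A(\pi+\ell)\le B\pi/\sqrt2$. Therefore
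$$\frac BA\ge\frac{2\sqrt2(\pi+\ell)}\pi=\frac4\pi\kappa-2\sqrt2,$$
which exceeds $\kappa$ when $\kappa\ge11$. ∎
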